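# A tight bound for linear formulations of the bounded set-up knapsack problem with polynomially bounded capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bounded Set-up Knapsack Problem (BSKP) with $n$ item types and capacity $c$ can be solved by dynamic programming in $O(nc)$ steps. This paper shows that the bound $nc$ is optimal up to a constant factor for exact linear formulations and for pure (max,+) dynamic programs. In both models the construction may depend on the weights, bounds and capacity, but it must work for all values. For every fixed $K$, the worst-case size in either model is $\Theta(nc)$ throughout the range $c\le n^K$, even if all weights and set-up weights equal one. No complexity assumption is used, and no claim is made about unrestricted algorithms. When $n$ is much larger than $c$, the lower bound is caused by the set-ups, since the Bounded Knapsack Problem has linear formulations of size $n+c^2$ up to logarithmic factors.

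*Keywords:* Knapsack problems; Set-ups; Dynamic programming; Extended formulations; Lower bounds

## 1. Introduction

In the Bounded Knapsack Problem (BKP), copies of $n$ item types, each in limited supply, are packed into a knapsack of capacity $c$ so as to maximize their value. The 0-1 Knapsack Problem (KP) has one copy of each type. In the Bounded Set-up Knapsack Problem (BSKP), using an item type also consumes a set-up weight and earns a set-up value. McLay and Jacobson [17] give $O(nc)$ dynamic programming algorithms for BSKP, which matched the best bound then known for BKP. They name more efficient exact methods as a goal for further work.

This paper determines how far the bound $nc$ can be improved in two models. A *pure dynamic program* is a fixed sequence of additions and maximizations. A *linear formulation* is a linear program, with any number of auxiliary variables, whose constraints do not depend on the values. Either may be tailored to the weights, bounds and capacity. The results are as follows, for $n,c\ge16$.

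- There are instances with unit weights and unit set-up weights for which every linear formulation has at least $n\min\{n,c\}/6$ inequalities (Theorem 2).
- For every fixed $K$ and all $c\le n^K$, the worst-case size in both models is $\Theta(nc)$, again with unit weights and unit set-up weights (Theorem 4). The constant in the lower bound depends on $K$.

One consequence is that BSKP is polynomially harder to formulate than BKP. For $n=c^2$, the worst-case size is $\Theta(c^3)$ for BSKP and $O(c^2\log^2c)$ for BKP.

Earlier evidence for the optimality of $O(nc)$ was conditional. Cygan et al. [5] and Künnemann et al. [15] exclude time $(n+c)^{2-\varepsilon}$ for KP under the (min,+)-convolution hypothesis, which Alman and Vassilevska Williams [2] have since refuted. BKP with polynomially bounded data can now be solved in time near-linear in $n$ plus subquadratic in the largest weight [4,22]. Seddighin and Seddighin [19] save a factor of $\log\log n/\log\log\log n$ over $O(nc)$ for KP on the word RAM. Theorem 4 shows that, in the two models studied here, no unbounded factor can be saved when $c\le n^K$.

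Unconditional lower bounds for knapsack polytopes are given by Pokutta and Van Vyve [18] and by Avis and Tiwary [3]. The bound $2^{\Omega(\sqrt n)}$ of [18] has recently been raised to $2^{\Omega(n)}$ [6]. These constructions use exponentially large capacities. In terms of $c$, they give at best a fixed power $c^\delta$ rather than the product $nc$. Jukna [12] proves that incremental dynamic programs for KP need about $nc$ subproblems. His model is a kind of branching program, and it does not cover linear formulations.

Section 2 defines the models and states the covering argument behind both lower bounds. Section 3 gives a pure dynamic program of size $O(nc)$. Sections 4 and 5 prove the lower bounds for small and large capacities, respectively. Section 6 compares BSKP with BKP, and Section 7 lists open questions.

## 2. Problem formulation

Write $[n]=\{1,\ldots,n\}$ and $a^+=\max\{a,0\}$. A *profile* consists of positive integer weights $w_i$ and bounds $b_i$, non-negative integer set-up weights $s_i$, $i\in[n]$, and an integer capacity $c$, where $s_i+b_iw_i\le c$. It is a *unit profile* if $w_i=s_i=1$ for all $i$. Given values $v_i$ and set-up values $u_i$, collected in $p=(v,u)\in\mathbb R_+^{2n}$, BSKP is

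$$z(p)=\max\ \sum_{i=1}^n(v_ix_i+u_iy_i)\tag{1}$$

$$\text{subject to }\sum_{i=1}^n(w_ix_i+s_iy_i)\le c,\tag{2}$$

$$y_i\le x_i\le b_iy_i,\quad x_i\in\mathbb Z,\quad y_i\in\{0,1\},\quad i\in[n].\tag{3}$$

Let $P$ be the convex hull of the solutions $(x,y)$ of (2)–(3). Its *tight face* is the face on which (2) holds with equality.

A *linear formulation* of a profile is a polyhedron $Q$ together with an affine map $\pi$ such that
$$\max_{\xi\in Q}p\cdot\pi(\xi)=z(p)\quad\text{for all }p\ge0.$$
Its *size* is the number of inequalities describing $Q$. Variables and equations are not counted. The pair $(Q,\pi)$ is an *extension* of a polytope $R$ if $\pi(Q)=R$. Every extension of $P$ is a linear formulation, so the lower bounds below also apply to the extension complexity of $P$.

A *pure dynamic program* for a profile is a fixed sequence of steps whose last result is $z(p)$ for all $p\ge0$ (compare [13]). Each step evaluates a linear form in $p$, adds two earlier results, or takes the maximum of two earlier results. Its *size* is the number of maximizations. By scaling and continuity, correctness for integer $p\ge0$ implies correctness for all $p\ge0$.

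Lemma 1 is the known passage from dynamic programs to linear programs [16,11].

**Lemma 1.** *A pure dynamic program of size $m$ yields a linear formulation of size at most $2m$.*

**Proof.** Introduce a variable for each step. Express linear forms and additions by equations, and replace each step $g=\max\{g',g''\}$ by $g\ge g'$ and $g\ge g''$. The computed results form a feasible solution. By induction, every feasible solution is at least as large in each variable. Hence the minimum of the last variable is $z(p)$.

The vector $p$ occurs only in the right-hand sides, and it occurs linearly. The dual program therefore maximizes $p\cdot\pi(\xi)$, for a linear map $\pi$, over a polyhedron that does not depend on $p$. Its only inequalities are $2m$ sign constraints. $\square$

**Lemma 2.** *If a unit profile has a linear formulation of size $m$, then every affine image of a non-empty face of its tight face has an extension of size at most $m$.*

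**Proof.** The polyhedra $\pi(Q)-\mathbb R_+^{2n}$ and $P-\mathbb R_+^{2n}$ have the same support function, so they are equal. Thus each point of either $\pi(Q)$ or $P$ is dominated coordinatewise by a point of the other. In particular, the weight, meaning the left side of (2), is at most $c$ on both.

All coefficients of the weight are positive, so a point of weight $c$ equals the point that dominates it. Adding the equation that $\pi(\xi)$ has weight $c$ therefore gives an extension of the tight face. Passing to a face adds another equation, and passing to an affine image changes only $\pi$. $\square$

Lemma 3 is the rectangle covering bound of Yannakakis [21] in fractional form [14].

**Lemma 3.** *Let $(X_\alpha)_{\alpha\in\Omega}$ be a finite family of points of a polytope $R$. For each $\alpha$, let $\sigma_\alpha$ be a random affine function that is always non-negative on $R$ and positive at $X_\alpha$. Suppose that every $S\subseteq\Omega$ satisfies*

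$$\sum_{\alpha\in S}\Pr\big[\sigma_\alpha(X_{\alpha'})>0\text{ for all }\alpha'\in S\big]\le C.\tag{4}$$

*Then every extension of $R$ has size at least $|\Omega|/C-1$.*

**Proof.** Let $(Q,\pi)$ be an extension of size $m$, and fix $\xi_\alpha\in Q$ with $\pi(\xi_\alpha)=X_\alpha$. For $j\in[m]$, let $S_j$ be the set of $\alpha$ for which inequality $j$ is strict at $\xi_\alpha$. Let $S_0=\Omega$.

By Farkas' lemma, $\sigma_\alpha\circ\pi$ agrees on $Q$ with a non-negative combination of the constant $1$ and the $m$ slacks. Some term of this combination is positive at $\xi_\alpha$. Hence, in every outcome, there is a $j$ such that $\alpha\in S_j$ and $\sigma_\alpha(X_{\alpha'})>0$ for all $\alpha'\in S_j$. Summing (4) over $S_0,\ldots,S_m$ gives $|\Omega|\le(m+1)C$. $\square$

## 3. A pure dynamic programming algorithm

The algorithms in [17] inspect stored multiplicities, so they are not pure as written. This section obtains the same $O(nc)$ bound with a pure dynamic program. It uses the block method for running maxima of van Herk [20] and Gil and Werman [8].

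Let $z_r(t)$ be the optimal value for the first $r$ item types and capacity $t$, with $z_0(t)=0$. If $t<s_r+w_r$, then $z_r(t)=z_{r-1}(t)$. Otherwise write $t-s_r=d+qw_r$ with $0\le d<w_r$, and set $g_{d,j}=z_{r-1}(d+jw_r)-jv_r$. Then

$$z_r(t)=\max\Big\{z_{r-1}(t),\ u_r+qv_r+\max_{(q-b_r)^+\le j\le q-1}g_{d,j}\Big\}.\tag{5}$$

**Theorem 1.** *Every profile has a pure dynamic program of size at most $4n(c+1)$ and a linear formulation of size at most $8n(c+1)$.*

**Proof.** Fix $r$. For each $d$, cut the sequence $g_{d,0},g_{d,1},\ldots$ into blocks of length $b_r$, and compute all prefix and suffix maxima within each block. The sequences have $c+1$ terms in total, so this takes at most $2(c+1)$ maximizations.

The range of $j$ in (5) is either a prefix of a block, or a suffix of one block followed by a prefix of the next. Each $z_r(t)$ therefore needs at most two more maximizations. Lemma 1 gives the linear formulation. $\square$

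## 4. Lower bound for small capacities

This section shows that Theorem 1 is tight when $c\le n$. A value and a set-up value together let an item type earn an arbitrary affine function of its positive multiplicity. The construction uses this freedom to give one type a different function from all the others.

Given positive integers $N$ and $B$, define a unit profile with capacity $c_0=2B+3$ and two kinds of item types.

- There are $N$ *selectors*, each with bound $B$. Their variables are $x_i,y_i$, $i\in[N]$.
- There are $B$ *fillers*. Filler $j\in[B]$ has bound $\bar b_j=c_0-2-j$ and variables $\bar x_j,\bar y_j$.

Within the tight face, take the face on which $\bar x_j=\bar b_j\bar y_j$ for all $j$. At an integer point of this face, filler $j$ has weight either $0$ or $c_0-1-j$. The latter lies strictly between $c_0/2$ and $c_0$, so at most one filler and at least one selector are used. Thus $\sum_iy_i\ge1$ is valid on this face. Let $F$ be the subface on which it holds with equality.

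One selector cannot fill the knapsack alone. The integer points of $F$ are therefore exactly the points $X_{ij}$, $(i,j)\in[N]\times[B]$, which take $j$ copies of selector $i$ and all copies of filler $j$. The proof of Theorem 2 shows that these points form a fooling set.

**Theorem 2.** *Every linear formulation of this profile has size at least $NB-1$. Consequently, for all $n,c\ge16$, some unit profile with at most $n$ item types and capacity at most $c$ requires size at least $n\min\{n,c\}/6$.*

**Proof.** Define

$$\sigma_{ij}=\sum_{j'=1}^B(j'-j+1)^+\,\bar y_{j'}-\sum_{i'\ne i}\big(x_{i'}-(j-1)y_{i'}\big).$$

Since $a^+-a=(-a)^+$,

$$\sigma_{ij}(X_{i'j'})=\begin{cases}(j'-j+1)^+&\text{if }i'=i,\\ (j-1-j')^+&\text{if }i'\ne i.\end{cases}$$

Hence $\sigma_{ij}\ge0$ on $F$ and $\sigma_{ij}(X_{ij})=1$.

Take distinct pairs $(i,j)$ and $(i',j')$ with $j\le j'$. If $i\ne i'$, then $\sigma_{ij}(X_{i'j'})=0$. If $i=i'$, then $j<j'$ and $\sigma_{i'j'}(X_{ij})=0$. So for any $S$, at most one term in (4) is non-zero. Lemmas 2 and 3, with $C=1$, give the bound $NB-1$.

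For the second statement, take $B=\min\{\lfloor n/2\rfloor,\lfloor(c-3)/2\rfloor\}$ and $N=n-B$. Then $N\ge n/2$ and $B\ge\frac38\min\{n,c\}$, so $NB-1\ge n\min\{n,c\}/6$. $\square$

## 5. Lower bound for large capacities

A fooling set for a polytope of dimension $d$ has at most $(d+1)^2$ elements [7], so the method of Section 4 cannot give more than $O(n^2)$. This section treats $c>n$ by embedding a linear code in a unit profile and applying Lemma 3 with random inequalities.

Fix an integer $k\ge1$, and set $M=2k+3$, $\kappa_1=k+1$ and $\kappa_2=k$. Until Theorem 4, a *constant* is a number that depends only on $k$. For $e\in\{1,2\}$ and $h\in[M]$, let
$$g_{e,h}=(1,h,\ldots,h^{\kappa_e-1}).$$
For fixed $e$, any $\kappa_e$ of these vectors are linearly independent over $\mathbb R$. All their entries are at most $M^k$.

Let $q_1$ and $q_2$ be primes, possibly equal. Two primes are used so that $c$ need not be close to an integer power of $n$. A *symbol* is a pair $a=(a_1,a_2)\in\mathbb Z_{q_1}\times\mathbb Z_{q_2}$. A *codeword* is a sequence of symbols $(a^1,\ldots,a^M)$ such that

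$$\sum_{h=1}^Ma^h_e\,g_{e,h}\equiv0\pmod{q_e},\qquad e=1,2.\tag{6}$$

The incidence vector of a codeword has one 0-1 coordinate for each position and symbol. Let $R$ be the convex hull of these vectors.

**Lemma 4.** *The polytope $R$ is an affine image of a face of the tight face of a unit profile with $O(q_1q_2)$ item types and capacity $O(q_1^{k+1}q_2^k)$.*

**Proof.** System (6) consists of $2k+1$ congruences. Let $\mu_j$ be the modulus of the $j$th. Form $M+1$ groups of items, each item having $2k+1$ digits.

- Group $h\in[M]$ has one item for each symbol. Its $j$th digit is the contribution of that symbol at position $h$ to congruence $j$, reduced to $\{0,\ldots,\mu_j-1\}$.
- Group $0$ has one item for each digit vector whose $j$th digit lies in $\{0,\mu_j,\ldots,M\mu_j\}$ for every $j$.

Read digit vectors as integers in the mixed radix system with bases $2M\mu_j$. These integers are less than $W=\prod_j2M\mu_j$. Let $\omega^*$ be the integer with digits $M\mu_j$, and let $\Gamma=M+2$. An item of group $h$ with integer $\omega$ receives the size $\omega+\Gamma W(\Gamma^h+\Gamma^{M+1})$. The capacity is

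$$c_0=\omega^*+\Gamma W\sum_{h=0}^M(\Gamma^h+\Gamma^{M+1})<\Gamma^{M+3}W.$$

At most $M+1$ items fit, and their integers $\omega$ sum to less than $\Gamma W$. By uniqueness of base-$\Gamma$ expansions, a set of items has total size $c_0$ if and only if it has one item from each group and its integers sum to $\omega^*$. No carries occur in that sum. Hence a choice of one item from each of the groups $1,\ldots,M$ can be completed by an item of group $0$ exactly when it satisfies (6).

Finally, replace each item of size $d$ by an item type with $w_i=s_i=1$ and $b_i=d-1$. Within the tight face, take the face on which $x_i=b_iy_i$ for all $i$. Its projection onto the $y$ variables of groups $1,\ldots,M$ is $R$. $\square$

The inequalities for $R$ are built from real solutions of the equations underlying (6). Fix $e$. A position $h$ in the support of $\tau\in\mathbb R^M$ is a *leader* of $\tau$ if

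$$h\in J\subseteq\operatorname{supp}\tau\ \text{ and }\ \sum_{j\in J}\tau_jg_{e,j}=0\quad\Longrightarrow\quad|J|\ge k+2.$$

Note that any two subsets of $[M]$ with at least $k+2$ elements intersect.

**Lemma 5.** *For $e=1,2$, the space $\mathcal C_e=\{\tau\in\mathbb R^M:\sum_h\tau_hg_{e,h}=0\}$ has a rational subspace $U_e$ of dimension $\kappa_e+1$ in which every non-zero vector has a leader.*

**Proof.** Every non-zero vector of $\mathcal C_e$ has at least $\kappa_e+1$ non-zero entries. For $e=1$, take $U_1=\mathcal C_1$. It has dimension $k+2$, and every position in the support of a vector is a leader.

For $e=2$, the space $\mathcal C_2$ has dimension $k+3$. For $|J|=k+1$, let $E_J$ consist of the vectors of $\mathcal C_2$ whose restriction to $J$ is also in $\mathcal C_2$. It is the direct sum of a one-dimensional space supported on $J$ and a two-dimensional space supported on $[M]\setminus J$.

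The spaces $E_J$ are distinct. To see this, let $J\ne J'$, and choose a set $H$ of size $k+1$ that lies in $J$ or in its complement and meets both $J'$ and its complement. If $J\cap J'\ne\emptyset$, take $H=J$. Otherwise, delete one element of $J'$ from $[M]\setminus J$. A non-zero vector of $\mathcal C_2$ supported on $H$ lies in $E_J$. Its restriction to $J'$ has between $1$ and $k$ non-zero entries, so it does not lie in $E_{J'}$.

Each intersection $E_J\cap E_{J'}$ therefore has dimension at most two. Choose a generic rational subspace $U_2\subseteq\mathcal C_2$ of dimension $k+1$, so that it meets each of these finitely many intersections only in $0$. A non-zero $\tau\in U_2$ then lies in at most one $E_J$.

If $\tau$ lies in none, every position in its support is a leader. If it lies in $E_J$, its support is not contained in $J$, since otherwise it would also lie in $E_{J'}$ for every $J'$ disjoint from $J$. Any position of the support outside $J$ is then a leader. $\square$

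Let $G_e$ be an integer matrix whose columns are a basis of $U_e$, and define

$$\Omega=\mathbb Z_{q_1}^{k+2}\times\mathbb Z_{q_2}^{k+1}.$$

Each $\alpha=(\alpha_1,\alpha_2)\in\Omega$ gives a codeword with symbols $a^h(\alpha)=((G_1\alpha_1)_h,(G_2\alpha_2)_h)$. This map is additive. Let $X_\alpha$ be the incidence vector of that codeword.

Set $\rho=1/(4M^{k+1})$. For each $\tau\in U_e$ with $\|\tau\|_\infty=\rho$, choose a leader $h_\tau$ and a *tolerance* $\eta_\tau>0$ such that

$$|\tau_h|\ge2\eta_\tau\quad\text{whenever }\tau_h\ne0,\tag{7}$$

$$\Big\|\sum_{h\in J}\tau_hg_{e,h}\Big\|_\infty\ge M^{k+1}\eta_\tau\quad\text{for every }J\subseteq[M]\text{ for which this sum is non-zero}.\tag{8}$$

By compactness, finitely many of the open $\ell_\infty$-balls with center $\tau$ and radius $\eta_\tau/4$ cover $\{\tau\in U_e:\|\tau\|_\infty=\rho\}$. Call their centers *patterns*. Let $T$ be the disjoint union of the patterns for $e=1$ and $e=2$, and let $e(\tau)$ be the index to which $\tau$ belongs. The patterns and their tolerances do not depend on the primes.

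A *test* is a vector $\theta=(\theta_\tau)_{\tau\in T}$ with independent uniform entries $\theta_\tau\in\mathbb Z_{q_{e(\tau)}}$. It assigns to each symbol $a$ the phases
$$\phi_\tau(a)=\theta_\tau a_{e(\tau)}/q_{e(\tau)}\in\mathbb R/\mathbb Z.$$
Write $\|\cdot\|$ for the distance to the nearest integer. At position $h$, the test *reads* $a$

- as $0$ if $\|\phi_\tau(a)\|<\eta_\tau$ for all $\tau\in T$;
- as the pattern $\tau$ if $\tau_h\ne0$, $\|\phi_\tau(a)-\tau_h\|<\eta_\tau$, and $\|\phi_{\tau'}(a)\|<\eta_{\tau'}$ for all $\tau'\ne\tau$.

By (7), a symbol has at most one reading at each position. It may have none. The zero symbol is always read as $0$.

**Lemma 6.** *If a test gives a reading at every position of a codeword, then at most one pattern $\tau$ is read at its leader $h_\tau$.*

**Proof.** Fix $\tau$, let $e=e(\tau)$, and let $J$ be the set of positions read as $\tau$. The phase $\phi_\tau(a^h)$ is within $\eta_\tau$ of $\tau_h$ for $h\in J$, and within $\eta_\tau$ of $0$ otherwise. By (6), $\sum_h\phi_\tau(a^h)g_{e,h}\equiv0\pmod1$.

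Hence each entry of $\sum_{h\in J}\tau_hg_{e,h}$ is at distance less than $M^{k+1}\eta_\tau$ from an integer. These entries have absolute value at most $1/4$, so (8) forces the sum to be zero. If $h_\tau\in J$, then $|J|\ge k+2$. The sets $J$ of different patterns are disjoint, so this happens for at most one pattern. $\square$

Say that a test *matches* $\alpha\in\Omega$ with $\tau$ if, for all $h\in[M]$,

$$\|\phi_\tau(a^h(\alpha))-\tau_h\|<\eta_\tau\quad\text{and}\quad\|\phi_{\tau'}(a^h(\alpha))\|<\eta_{\tau'}\ \text{ for all }\tau'\ne\tau.\tag{9}$$

In that case the codeword of $\alpha$ is read as $\tau$ on the support of $\tau$ and as $0$ elsewhere. The match is *close* if each distance in (9) is at most half its tolerance. Lemma 7 rests on Dirichlet's pigeonhole argument.

**Lemma 7.** *There are constants $q_0$ and $\beta>0$ with the following property. If $q_1,q_2>q_0$, then for every non-zero $\alpha\in\Omega$ there is a pattern $\tau$ such that a random test matches $\alpha$ closely with $\tau$ with probability at least $\beta$.*

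**Proof.** Let $\eta=\min_{\tau\in T}\eta_\tau$. Choose a positive integer $L$ such that $\|\delta\|_\infty\le1/L$ implies $\|G_e\delta\|_\infty\le\eta/8$ for $e=1,2$. Set $q_0=L^{k+2}$.

Let $N_e$ be the set of $\vartheta\in\mathbb Z_{q_e}$ for which $\vartheta\alpha_e/q_e$ is congruent modulo $1$ to a vector of norm at most $1/L$. Divide the torus $(\mathbb R/\mathbb Z)^{\kappa_e+1}$ into cubes of side $1/L$. Some cube contains $\vartheta\alpha_e/q_e$ for at least $q_e/q_0$ values of $\vartheta$. Subtracting one of these values from all of them shows that $|N_e|\ge q_e/q_0>1$.

Choose $e$ with $\alpha_e\ne0$, and a non-zero $\vartheta_0\in N_e$. Since $q_e$ is prime, $\vartheta_0\alpha_e/q_e$ is congruent to a vector $\delta\ne0$ with $\|\delta\|_\infty\le1/L$. Thus $0<\|G_e\delta\|_\infty\le\eta/8$. Some integer multiple $jG_e\delta$ is therefore within $\eta/8$ of a vector of $U_e$ of norm $\rho$. That vector is within $\eta_\tau/4$ of a pattern $\tau$ with $e(\tau)=e$.

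For every pattern $\tau'$, with $e'=e(\tau')$, the vector of phases $(\phi_{\tau'}(a^h(\alpha)))_h$ equals $G_{e'}(\theta_{\tau'}\alpha_{e'}/q_{e'})$ modulo $1$. The match with $\tau$ is therefore close whenever $\theta_\tau\in j\vartheta_0+N_e$ and $\theta_{\tau'}\in N_{e(\tau')}$ for all $\tau'\ne\tau$. This event has probability at least $\beta=q_0^{-|T|}$. $\square$

Assume from now on that $q_1,q_2>q_0$. Say that $\alpha$ is *suited* to $\tau$ if the conclusion of Lemma 7 holds for this pair. A *form* is a map $\alpha\mapsto\nu\cdot\alpha_e\bmod q_e$, specified by an index $e$ and an integer vector $\nu$.

**Lemma 8.** *There are a finite non-empty list $\Phi$ of forms and a constant $C_1$, both depending only on $k$, with the following property. Let $\lambda>0$, and let $A\subseteq\Omega$ be a non-empty set whose elements are all suited to $\tau$. Suppose that each form in $\Phi$ either vanishes on $A$ or takes no value on more than $|A|/\lambda$ elements of $A$. Then, with probability at least $1-C_1/\lambda$, a random test matches at least $\beta|A|/4$ elements of $A$ with $\tau$.*

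**Proof.** Whether $\alpha$ is matched with $\tau$ depends only on the point
$$\psi(\alpha)=\big(\theta_{\tau'}\alpha_{e(\tau')}/q_{e(\tau')}\big)_{\tau'\in T}$$
of a torus of constant dimension. Matches correspond to an open set $O$, and close matches to a closed set $O'\subseteq O$. Neither set depends on the primes.

Choose a continuous function between the indicators $1_{O'}$ and $1_O$. Subtract $\beta/4$, and approximate the result uniformly within $\beta/4$ by a real trigonometric polynomial $H_\tau$. Then
$$1_{O'}-\beta/2\le H_\tau\le1_O.$$
Let $Z$ be the average of $H_\tau(\psi(\alpha))$ over $\alpha\in A$. The fraction of $A$ that is matched is at least $Z$, and $\mathbb EZ\ge\beta/2$.

Each character occurring in $H_\tau$, evaluated at $\psi(\alpha)$, equals
$$\exp\Big(2\pi\mathrm i\sum_{\tau'\in T}\theta_{\tau'}\,\ell_{\tau'}(\alpha)/q_{e(\tau')}\Big)$$
for certain forms $\ell_{\tau'}$. Let $\Phi$ be a finite non-empty list containing all these forms, over all characters and all $\tau$.

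If all forms of a character vanish on $A$, its average over $A$ is identically $1$. Otherwise, by orthogonality, the expected squared modulus of its average equals the probability that two independent uniform elements of $A$ agree on all its forms. This probability is at most $1/\lambda$.

Let $\Lambda$ bound the sum of the absolute values of the coefficients of every $H_\tau$. The triangle inequality gives $\operatorname{Var}Z\le\Lambda^2/\lambda$. By Chebyshev's inequality, $\Pr[Z<\beta/4]\le16\Lambda^2/(\beta^2\lambda)$. $\square$

One test fails too often to give a constant in (4). The proof of Theorem 3 therefore takes a vote among a constant number of tests. The way it splits $S$ into pieces follows the density-restoring partitions of Göös et al. [10].

**Theorem 3.** *There is a constant $C$ such that, for all primes $q_1,q_2>q_0$, every extension of $R$ has size at least $q_1^{k+2}q_2^{k+1}/C-1$.*

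**Proof.** Let $r=|\Phi|$, $f=2r-1$ and $t=Mf+1$. Draw $t$ independent tests. At position $h$, give a symbol the *label* $0$ or $\tau$ if all but at most $f$ tests read it that way. Otherwise leave it unlabeled. Labels are unique because $t>2f$.

For $\alpha\in\Omega$, define the affine function $\sigma_\alpha$ whose value at the incidence vector of $(a^1,\ldots,a^M)$ is

$$\begin{aligned}1&-\#\{\tau\in T:\ a^{h_\tau}-a^{h_\tau}(\alpha)\text{ has label }\tau\text{ at position }h_\tau\}\\&+|T|\cdot\#\{h\in[M]:\ a^h-a^h(\alpha)\text{ is unlabeled at position }h\}.\end{aligned}\tag{10}$$

This is affine because each event being counted depends on a single position.

The differences $a^h-a^h(\alpha)$ of two codewords form a codeword. If one of its positions is unlabeled, then (10) is non-negative. If all are labeled, then some test agrees with all $M$ labels, because $t>Mf$, and Lemma 6 shows that (10) is non-negative. Thus $\sigma_\alpha\ge0$ on $R$. Also $\sigma_\alpha(X_\alpha)=1$, and

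$$\sigma_\alpha(X_{\alpha'})=0\quad\text{if all but at most }f\text{ tests match }\alpha'-\alpha\text{ with the same pattern}.\tag{11}$$

It remains to verify (4). Fix $S\subseteq\Omega$ and a subset $S'\subseteq S$ of size $\ell\ge2$. Put $\lambda=\ell^{1/r}$ and start with $D=S'$. While some form in $\Phi$ is non-constant on $D$ and takes one value on more than $|D|/\lambda$ elements, replace $D$ by those elements. Each replacement makes a further form constant, so there are at most $r$ replacements. Since $\ell/\lambda^r=1$, the final set has $|D|\ge2$. Each form is constant on $D$ or takes no value on more than $|D|/\lambda$ of its elements.

Fix $\alpha\in D$. At least half of the elements of $D-\alpha$ are non-zero. By Lemma 7, there are a pattern $\tau$ and a set $A_0\subseteq D-\alpha$ of at least $|D|/(2|T|)$ elements suited to $\tau$. Reveal the tests in order. If test $j$ matches at least a fraction $\beta/4$ of $A_{j-1}$ with $\tau$, let $A_j$ be the set of matched elements. Otherwise say that test $j$ *fails*, and let $A_j=A_{j-1}$.

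Every $A_j$ has at least $\epsilon|D|$ elements, where $\epsilon=(\beta/4)^t/(2|T|)$. A form that is constant on $D$ vanishes on $A_j$. Any other form in $\Phi$ takes no value on more than $|D|/\lambda\le|A_j|/(\epsilon\lambda)$ elements of $A_j$. By Lemma 8, each test fails with probability at most $C_1/(\epsilon\lambda)$, conditionally on the earlier tests. The probability that at least $f+1=2r$ tests fail is therefore at most

$$2^t\Big(\frac{C_1}{\epsilon\lambda}\Big)^{2r}=\frac{C_2}{\ell^2},$$

where $C_2$ is a constant.

If at most $f$ tests fail, then every element $\alpha'-\alpha$ of the non-empty set $A_t$ satisfies the condition in (11), and $\alpha'\in S$. So each $\alpha\in D$ contributes at most $C_2/\ell^2$ to (4).

Apply this argument with $S'=S$, remove $D$, and repeat until at most one element remains. A piece $D$ removed when $\ell$ elements remain contributes at most $\sum_{j=\ell-|D|+1}^{\ell}C_2/j^2$. The left side of (4) is thus at most $1+C_2\sum_{j\ge1}j^{-2}\le1+2C_2$. Lemma 3 completes the proof. $\square$

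Theorem 4 combines the two lower bounds.

**Theorem 4.** *For every positive integer $K$ there is a $\gamma>0$ with the following property. For all integers $n,c\ge16$ with $c\le n^K$, there is a unit profile with at most $n$ item types and capacity at most $c$ for which every linear formulation and every pure dynamic program has size at least $\gamma nc$. In this range, the worst-case size in both models is therefore $\Theta(nc)$.*

**Proof.** The upper bound is Theorem 1. By Lemma 1, it suffices to prove the lower bound for linear formulations. Theorem 2 covers $c\le n$. After decreasing $\gamma$, it also covers all $n$ below any threshold that depends only on $K$. Assume therefore that $c>n$ and that $n$ is large.

Choose $q_0\ge1$ and $C$ so that Theorem 3 holds for all $k\le K$, and let $C_0\ge1$ bound the constants in Lemma 4 for these $k$. Put
$$\Delta=C_0(2q_0)^{2K+1},\qquad n'=n/\Delta,\qquad c'=c/\Delta.$$
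For large $n$, $1<n'\le c'\le(n')^{K+1}$. Choose $k\in[K]$ with $(n')^k\le c'\le(n')^{k+1}$, and set $d_1=c'/(n')^k$ and $d_2=n'/d_1$. Then $d_1,d_2\ge1$, $d_1d_2=n'$ and $d_1^{k+1}d_2^k=c'$.

By Bertrand's postulate, there are primes $q_e$ with $q_0d_e<q_e\le2q_0d_e$. The profile of Lemma 4 then has at most $n$ item types and capacity at most $c$. By Lemma 2 and Theorem 3, each of its linear formulations has size at least

$$\frac{(q_1q_2)(q_1^{k+1}q_2^k)}{C}-1\ge\frac{nc}{C\Delta^2}-1.\qquad\square$$

## 6. Comparison with the bounded knapsack problem

Linear formulations of BKP and KP are defined as in Section 2, without the variables $y$ and the set-ups. With unit weights, BKP needs only the $2n+1$ inequalities $0\le x_i\le b_i$ and $\sum_ix_i\le c$. For unit profiles, the growth with $c$ in Theorem 4 is thus due to the set-ups.

With general weights, the comparison depends on the range. The items constructed in Lemma 4 form a KP instance, and the proof of Lemma 2 uses only that the weights are positive. Hence KP and BKP also have worst-case size $\Theta(nc)$ when $n<c\le n^K$ and $n$ is large.

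When $n$ is much larger than $c$, BKP has far smaller formulations than BSKP. Proposition 1 is a routine application of binary splitting and of Goemans' sorting network construction [9], and it is included for the comparison.

**Proposition 1.** *BKP has a linear formulation of size $O(\hat n\log\hat n+c^2\log c)$, where $\hat n=\sum_i\lceil\log_2(b_i+1)\rceil\le n\lceil\log_2(c+1)\rceil$.*

**Proof.** Binary splitting gives a KP instance with $\hat n$ items whose polytope $P'$ maps linearly onto that of BKP. Let $n_w$ be its number of items of weight $w$.

Build a layered network whose nodes record the capacity used so far. An arc in layer $w$ chooses how many items of weight $w$ to take, up to $\min\{n_w,\lfloor c/w\rfloor\}$. There are $O(c^2\log c)$ arcs. Given a unit flow through the network, let $\zeta^w_j$, $j\in[n_w]$, be the flow on the arcs of layer $w$ that take at least $j$ items. Decomposing the flow into paths shows that $\zeta\in P'$.

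For each $w$, take a sorting network with $O(n_w\log n_w)$ comparators [1]. Let its inputs be the variables $x^w$ of the items of weight $w$, and let its outputs be $\zeta^w$. Replace each comparator $(a,b)\mapsto(a',b')$ by the constraints $a'+b'=a+b$, $a'\ge a$ and $a'\ge b$.

Every feasible 0-1 vector extends to a solution of this system by sorting. Conversely, in any solution, $(a,b)$ is a convex combination of $(a',b')$ and $(b',a')$. Since $P'$ is invariant under exchanging items of equal weight, working backwards through the comparators shows that $x\in P'$. $\square$

For $n=c^2$, Proposition 1 gives size $O(c^2\log^2c)$ for every BKP instance, whereas Theorem 2 gives a BSKP profile that needs $c^3/6$ inequalities.

## 7. Conclusions

For polynomially bounded capacities, the bound $O(nc)$ for BSKP cannot be improved by more than a constant factor by a pure dynamic program or an exact linear formulation. This remains true when there are many more item types than units of capacity, where BKP has much smaller formulations. A faster exact method for BSKP must therefore leave these models, for example by branching on the values or by subtracting computed results.

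Several questions remain. The constant in Theorem 4 is very small and depends on $K$, and the proof gives no tight bound for superpolynomial capacities. Theorem 2 relies on set-up values, so it does not decide whether set-up weights alone force size $\Omega(nc)$ when $n$ is much larger than $c$. It also does not decide whether semidefinite formulations can be smaller in that range.

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi, Sorting in $c\log n$ parallel steps, Combinatorica 3 (1983) 1–19.

[2] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[3] D. Avis, H.R. Tiwary, On the extension complexity of combinatorial polytopes, Mathematical Programming 153 (2015) 95–115.

[4] L. Chen, Y. Mao, G. Zhang, Bounded integer programming via min-plus convolution, arXiv:2611.24386, 2026.

[5] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk, On problems equivalent to (min,+)-convolution, ACM Transactions on Algorithms 15 (1) (2019) Article 14.

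[6] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026, Appendix B.5.

[7] S. Fiorini, V. Kaibel, K. Pashkovich, D.O. Theis, Combinatorial bounds on nonnegative rank and extended formulations, Discrete Mathematics 313 (2013) 67–83.

[8] J. Gil, M. Werman, Computing 2-D min, median, and max filters, IEEE Transactions on Pattern Analysis and Machine Intelligence 15 (1993) 504–507.

[9] M.X. Goemans, Smallest compact formulation for the permutahedron, Mathematical Programming 153 (2015) 5–11.

[10] M. Göös, T. Pitassi, T. Watson, Query-to-communication lifting for BPP, in: Proceedings of FOCS, 2017, pp. 132–143.

[11] C. Hertrich, G. Loho, Neural networks and (virtual) extended formulations, arXiv:2411.03006, 2024.

[12] S. Jukna, Limitations of incremental dynamic programming, Algorithmica 69 (2014) 461–492.

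[13] S. Jukna, Tropical Circuit Complexity: Limits of Pure Dynamic Programming, Springer, Cham, 2023.

[14] M. Karchmer, E. Kushilevitz, N. Nisan, Fractional covers and communication complexity, SIAM Journal on Discrete Mathematics 8 (1995) 76–92.

[15] M. Künnemann, R. Paturi, S. Schneider, On the fine-grained complexity of one-dimensional dynamic programming, in: Proceedings of ICALP, 2017.

[16] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Operations Research 38 (1990) 127–138.

[17] L.A. McLay, S.H. Jacobson, Algorithms for the bounded set-up knapsack problem, Discrete Optimization 4 (2007) 206–212.

[18] S. Pokutta, M. Van Vyve, A note on the extension complexity of the knapsack polytope, Operations Research Letters 41 (2013) 347–350.

[19] M. Seddighin, S. Seddighin, Faster pseudopolynomial time algorithm for knapsack, arXiv:2612.12790, 2026.

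[20] M. van Herk, A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels, Pattern Recognition Letters 13 (1992) 517–521.

[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43 (1991) 441–466.

[22] H. Zhou, Bounded knapsack in truly subquadratic time, arXiv:2611.15792, 2026.
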